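# Uniqueness for all right-hand sides in minimizing a sum of Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which coefficient matrices give a sum of Euclidean norms a unique minimizer for every right-hand side. For absolute values this question is coNP-complete. We prove that for norms in $\mathbb R^d$, with any fixed $d\ge2$, it is complete for the universal theory of the reals. Under randomized reductions, the same lower bound holds for planar multifacility location, where the weights are given and the existing facilities may be placed anywhere. For every real algebraic number $\alpha$, we also construct a planar location network with integer weights that has several optimal solutions for some placement, but only for placements whose coordinates generate a field containing $\alpha$.

*Keywords:* Sum of norms; Uniqueness; Chebyshev subspace; Multifacility location; Theory of the reals

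## 1. Introduction

Given matrices $A_i\in\mathbb R^{n\times d}$, vectors $b_i\in\mathbb R^d$ and weights $w_i>0$, we are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m w_i\|b_i-A_i^Tx\|. \tag{1.1}$$

We write $A=[A_1,\dots,A_m]$ and $b=(b_1,\dots,b_m)$. The weights can be absorbed into the data, and they equal 1 unless specified. An important special case is the multifacility location problem

$$\min_x\ \sum_P w_P\|a_P-x_P\|+\sum_{PQ}w_{PQ}\|x_Q-x_P\|. \tag{1.2}$$

Here $P$ runs over the vertices of a graph and $PQ$ over its edges. Each new facility $x_P\in\mathbb R^d$ is linked to one existing facility $a_P\in\mathbb R^d$. We call the weighted graph a *network* and $a$ a *placement*.

Qi, Sun and Zhou [8] proved that the primal iterates of their algorithm for (1.1) converge when $A$ has rank $n$ and the minimizer is unique. They observed that the rank condition does not imply uniqueness, and gave further conditions in terms of an optimal primal–dual pair. One would like to replace these by an exact condition on $A$ that can be checked in advance. We say that $A$, with its weights, has the *uniqueness property* if (1.1) has exactly one solution for every $b$.

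For a fixed right-hand side, uniqueness in group-sparse minimization was characterized by Fadili, Nghia and Tran [4]. Uniqueness for all right-hand sides is the subject of the theory of Chebyshev subspaces; see [3] for scalar and [7,10] for vector-valued approximation. Schneider and Tardivel [12] studied the corresponding question for polyhedral penalties. For $d=1$ the question is a form of degeneracy testing in linear programming, which is known to be hard [2]. We know of no earlier lower bound for $d\ge2$ beyond the coNP-hardness inherited from $d=1$.

In Section 2 we recall a criterion for the uniqueness property and study its dependence on the weights. In Section 3 we prove that deciding the property is $\forall\mathbb R$-complete for every fixed $d\ge2$. Thus, unless $\mathrm{NP}=\exists\mathbb R$, neither the property nor its failure has short proofs checkable in polynomial time. Section 4 develops building blocks for networks. In Section 5 we prove the lower bound for (1.2), under randomized reductions. We also show there that a planar network can have a unique solution for every rational placement without having one for every real placement. Section 6 contains concluding remarks.

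Our constructions use some classical devices. We encode inversion by the identity behind Peaucellier's linkage (see [5]), and arithmetic by von Staudt's constructions, as in Mnëv's universality theorem [6]. Lemma 2.2 is an argument of Bertini–Sard type. The main difficulty is to exclude every unintended source of nonuniqueness, although $b$ is arbitrary.

We use the following terminology. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP, and $\forall\mathbb R$ is the class of its complements; see [11]. Inputs are rational numbers written in binary. Points are *collinear* if some line contains them all, whether or not they are distinct. We need two known results.

**Lemma 1.1** (Abrahamsen, Adamaszek and Miltzow [1]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms*
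$$\xi_i=1,\qquad \xi_i+\xi_j=\xi_k,\qquad \xi_i\xi_j=1$$
*has a solution with all variables in $[1/2,2]$.*

**Lemma 1.2** (see [9] for (i) and [13] for (ii)). *Let $S\subset\mathbb R^\kappa\times\mathbb R^N$ be defined by $s$ polynomial equations and inequalities of degree at most $D\ge2$. Let $Z$ be its projection to $\mathbb R^\kappa$.*

(i) *$Z$ is a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(sD)^{O(\kappa N)}$.*

(ii) *If $Z$ has an interior point, then $S$ contains the graph of a continuously differentiable map defined on a nonempty open subset of $\mathbb R^\kappa$.*

## 2. Equivalent conditions for uniqueness

Let $r_i(x)=b_i-A_i^Tx$. A point $x$ solves (1.1) if and only if there are $y_i\in\mathbb R^d$ with

$$\sum_iw_iA_iy_i=0,\qquad \|y_i\|\le1,\qquad r_i(x)=\|r_i(x)\|y_i; \tag{2.1}$$

see [8, (2.4)]. The same $y$ then satisfies (2.1) at every other solution $x'$, because equality must hold in $f(x')\ge\sum_iw_iy_i^Tr_i(x')=f(x)$.

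**Definition 2.1.** A *certificate* is a triple $(h,y,\lambda)\in\mathbb R^n\times\mathbb R^{md}\times\mathbb R^m$ with $h\ne0$ and

$$\sum_iw_iA_iy_i=0,\qquad \|y_i\|\le1,\qquad A_i^Th=\lambda_iy_i,\qquad \lambda_i(1-\|y_i\|^2)=0. \tag{2.2}$$

Note that $|\lambda_i|=\|A_i^Th\|$. The next lemma is a finite form of the classical criteria for Chebyshev subspaces.

**Lemma 2.1.** *The uniqueness property fails if and only if a certificate exists.*

**Proof.** Let $x\ne x'$ be solutions for some $b$, and take $y$ from (2.1). Then $h=x'-x$ and $\lambda_i=\|r_i(x)\|-\|r_i(x')\|$ satisfy (2.2). Conversely, given a certificate, put $b_i=\max\{\lambda_i,0\}y_i$. Then (2.1) holds at both $0$ and $h$. □

**Remark.** If all $A_i$ are identity matrices, a certificate has $y_i=\pm h/\|h\|$. So one exists exactly when the weights can be split into two parts of equal sum. This gives coNP-hardness for every $d$.

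For $d=1$, a certificate exists exactly when some $y$ satisfies the first two conditions of (2.2) and the columns with $|y_i|<1$ fail to span $\mathbb R^n$. After guessing which $y_i$ equal $1$ or $-1$, we can check this by linear programming and a rank computation. Hence the problem is coNP-complete for $d=1$. Moreover, for rational data, any failure then occurs at a rational $b$.

**Remark.** Suppose that the blocks with zero residual form a square nonsingular matrix. Theorem 3.2 of [8] states that uniqueness is then equivalent to $\|y_i\|<1$ for these blocks. The necessity of this condition fails for $d=2$. Indeed,
$$6\|x\|+5\|(4,3)-x\|+5\|(-4,3)-x\|$$
is minimized at $0$, with $y_1=(0,-1)$. The minimizer is unique by the preceding remark.

We now let the weights vary in an affine family.

**Lemma 2.2.** *Fix $A$, and let $w(c)=w^0+\sum_{k=1}^\kappa c_k\tau^k$, where $w^0,\tau^k\in\mathbb R^m$. There is a nonzero polynomial $\Delta$, of degree at most $2^{\mathrm{poly}(n,m,d,\kappa)}$, such that whenever $\Delta(c)\ne0$, every certificate for the weights $w(c)$ satisfies*

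$$\sum_i\tau_i^k\lambda_i=0,\qquad k=1,\dots,\kappa. \tag{2.3}$$

**Proof.** Let $Z$ be the set of $c\in\mathbb R^\kappa$ for which some solution of (2.2) violates (2.3). Suppose that $Z$ has an interior point. By Lemma 1.2(ii), such solutions can be chosen as continuously differentiable functions of $c$ on an open set. After shrinking this set, each $\lambda_i$ vanishes either everywhere or nowhere.

Let $\partial$ denote differentiation with respect to $c_k$. We have
$$\partial\lambda_i=y_i^TA_i^T\partial h.$$
If $\lambda_i$ vanishes identically, both sides are zero. Otherwise $\|y_i\|=1$, so $y_i^T\partial y_i=0$, and the formula follows by differentiating $A_i^Th=\lambda_iy_i$. Consequently $\sum_iw_i\partial\lambda_i=0$.

On the other hand, (2.2) gives
$$\sum_iw_i\lambda_i=h^T\sum_iw_iA_iy_i=0.$$
Differentiating this identity yields (2.3), a contradiction.

Thus $Z$ has no interior point. Let $\Delta$ be the product of the nonzero polynomials in the description of $Z$ given by Lemma 1.2(i). Near a point where $\Delta\ne0$, all their signs are constant, so that point cannot belong to $Z$. □

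**Corollary 2.1.** *If $A$ has rank $n$, then it has the uniqueness property for almost all positive weights.*

**Proof.** Take $w(c)=c$. Then (2.3) gives $\lambda=0$, and hence $h=0$. □

The rest of the paper shows that the exceptions are hard to recognize.

## 3. A lower bound for general matrices

**Theorem 3.1.** *For every fixed $d\ge2$, deciding whether a rational matrix $A$ of rank $n$ has the uniqueness property is $\forall\mathbb R$-complete under deterministic polynomial-time many-one reductions.*

**Proof.** Membership follows from Lemma 2.1. For hardness, take a system as in Lemma 1.1 with $q\ge1$ equations. We construct a matrix that has a certificate exactly when the system is solvable in $[1/2,2]$.

*Construction.* Introduce variables $t$ and $s_j$, and regard $\xi_j=(5t+3s_j)/4$ as a linear form. To each equation we assign a linear form $\ell_l$, $1\le l\le q$. For the two kinds of linear equations, use
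$$(\xi_i-t)/100\qquad\text{and}\qquad(\xi_i+\xi_j-\xi_k)/100.$$
For an equation $\xi_i\xi_j=1$, introduce two new variables $u_k,u_{k+1}$, and put
$$g_k=\frac{5(\xi_i+\xi_j)}{26},\qquad g_{k+1}=\frac{5(\xi_i-\xi_j)}{24},\qquad \ell_l=\frac{13u_k-12u_{k+1}}{100}.$$
The variables $u_k$ are numbered consecutively from 1, and there are at most $2q$ of them. Observe that

$$169(1-g_k^2)-144(1-g_{k+1}^2)=25(1-\xi_i\xi_j). \tag{3.1}$$

Finally, introduce a second copy $u'_k$ of each $u_k$, and a variable $v_l$ for each equation.

Let $\omega=(t,s,u,u',v)\in\mathbb R^m$. Associate a linear form $G_i$ with each coordinate $\omega_i$: the zero form with $t$ and $s_j$, the form $g_k$ with $u_k$ and $u'_k$, and the form $\ell_l$ with $v_l$. Each $G_i$ depends only on coordinates preceding $\omega_i$. Put
$$H(\omega)=q\sum_k4^k(u_k-u'_k)+\sum_{l=1}^q(v_l-t).$$
Compute a rational matrix $A$ with independent rows whose kernel is
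$$\{y:\ y_i=(\omega_i,G_i(\omega),0,\dots,0)\text{ for all }i,\ \ H(\omega)=0\}.$$
This takes polynomial time.

The range of $A^T$ is the orthogonal complement of this kernel. Therefore a certificate exists if and only if there are $\omega$, $\lambda\ne0$ and $\mu\in\mathbb R$ such that

$$H(\omega)=0,\qquad \omega_i^2+G_i^2\le1,\qquad \lambda_i(1-\omega_i^2-G_i^2)=0, \tag{3.2}$$

$$\lambda_i\omega_i+\sum_{j>i}\lambda_jG_j\frac{\partial G_j}{\partial\omega_i}=\mu\frac{\partial H}{\partial\omega_i},\qquad i=1,\dots,m. \tag{3.3}$$

We write $\lambda(u_k)$ for the multiplier of the coordinate $u_k$, and similarly for the other coordinates.

*A solution gives a certificate.* Given a solution $\xi$, set
$$t=1,\qquad s_j=(4\xi_j-5)/3,\qquad u_k=u'_k=\sqrt{1-g_k^2},\qquad v_l=1.$$
All $\ell_l$ vanish, by (3.1). Conditions (3.2) and (3.3) hold with $\mu=1$ and
$$\lambda(t)=-q,\qquad\lambda(s_j)=0,\qquad\lambda(u_k)=-\lambda(u'_k)=4^kq/u_k,\qquad\lambda(v_l)=1.$$

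*A certificate gives a solution.* Suppose that (3.2) and (3.3) hold with $\lambda\ne0$. All $|\omega_i|$ are at most 1, so $|g_k|\le5/6$ and $|\ell_l|\le1/4$. Thus $\lambda_i\ne0$ implies $|\omega_i|\ge1/2$. Applying (3.3) at the last index with $\lambda_i\ne0$ shows that $\mu\ne0$. Scale the multipliers so that $\mu=1$.

The equation for $v_l$ reads $\lambda(v_l)v_l=1$, whence $|\lambda(v_l)|\le2$. Each $u_k$ occurs in exactly one form $\ell_l$. Hence the equations for $u'_k$ and $u_k$ give

$$\lambda(u'_k)u'_k=-4^kq,\qquad |\lambda(u_k)u_k-4^kq|\le2\cdot\frac14\cdot\frac{13}{100}<\frac1{10}. \tag{3.4}$$

Both multipliers are nonzero, and so $|u_k|=|u'_k|=\sqrt{1-g_k^2}\ge1/2$.

Suppose that $u_k=-u'_k$ for some $k$, and take the largest such $k$. Its term in $H$ has absolute value at least $4^kq$. The other terms contribute at most
$$2q(1+4+\dots+4^{k-1})<4^kq.$$
This contradicts $H=0$. Thus $u=u'$, and (3.4) gives $|\lambda(u_k)+\lambda(u'_k)|\le1/5$.

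Since $|\partial g_k/\partial t|\le1/2$ and $|\partial\ell_l/\partial t|\le1/80$, the equation for $t$ now gives
$$|\lambda(t)t+q|\le q/5+q/160<q.$$
Therefore $\lambda(t)\ne0$ and $|t|=1$. Changing the signs of $\omega$ and $\mu$ if necessary, assume $t=1$. Then $\xi_j\in[1/2,2]$.

The equation $H=0$ becomes $\sum_lv_l=q$. So every $v_l$ equals 1, and every $\ell_l$ vanishes by (3.2). In view of (3.1), $\xi$ solves the system. □

## 4. Frames and ties in location networks

The proof above imposes arbitrary linear relations on the coordinates of $y$. A network offers no such freedom, and its edge terms have no right-hand sides. We therefore need a different construction.

For problem (1.2), write $y_{QP}=-y_{PQ}$. The first condition of (2.1) is the equilibrium condition

$$w_Py_P+\sum_Qw_{PQ}y_{PQ}=0\qquad\text{for every vertex }P. \tag{4.1}$$

At a solution, $a_P-x_P$ and $x_Q-x_P$ are nonnegative multiples of $y_P$ and $y_{PQ}$. A certificate satisfies
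$$h_P=\lambda_Py_P,\qquad h_P-h_Q=\lambda_{PQ}y_{PQ}.$$
We identify a fixed plane in $\mathbb R^d$ with $\mathbb C$.

**Definition 4.1.** A *shape* is a triangle $T=(T_1,T_2,T_3)$ in $\mathbb C$ with incenter $0$, whose half-angles $\theta_1,\theta_2,\theta_3$ are distinct and have rational cosines. Put $\rho_i=2\cos\theta_i$. A *frame* of shape $T$ consists of three vertices $1,2,3$ with weights $w_i=\rho_i$ and $w_{12}=w_{13}=w_{23}=1$. Its *first side* is the edge $12$.

The incenter lies on the angle bisectors. So a frame satisfies (4.1) with $y_i=T_i/|T_i|$ and $y_{ij}=(T_j-T_i)/|T_j-T_i|$. The same holds for every copy $\gamma T$, $\gamma\in\mathbb C\setminus\{0\}$.

Since $\theta_i+\theta_j<\pi/2$, we have $\rho_i+\rho_j>2(\cos\theta_i+\sin\theta_i)>2$. Thus we can choose a rational $\varepsilon>0$ with

$$3\varepsilon<\min_{i\ne j}\{\rho_i,\ 2-\rho_i,\ |\rho_i-\rho_j|,\ \rho_i+\rho_j-2\}. \tag{4.2}$$

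**Lemma 4.1.** *Let $h_i$, $y_i$ and $y_{ij}=-y_{ji}$ be vectors in $\mathbb R^d$, indexed by a frame. Suppose that $y_i=\pm h_i/\|h_i\|$ whenever $h_i\ne0$, and $y_{ij}=\pm(h_i-h_j)/\|h_i-h_j\|$ whenever $h_i\ne h_j$. Suppose also that the three vectors*
$$e_i=\rho_iy_i+y_{ij}+y_{ik},\qquad\{i,j,k\}=\{1,2,3\},$$
*have norm at most $\varepsilon$. Then either $h_1=h_2=h_3=0$, or no three of $0,h_1,h_2,h_3$ are collinear.*

In the second case we call the frame *open*.

**Proof.** If $h_1=h_2=h_3\ne0$, then $\|e_1+e_2+e_3\|=|\rho_1\pm\rho_2\pm\rho_3|>3\varepsilon$, which is impossible.

If $h_i=h_j\ne0$ and $h_k\ne h_i$, write
$$e_i+e_j=(\rho_iy_i+\rho_jy_j)+(y_{ik}+y_{jk}).$$
The first bracket has norm $|\rho_i\pm\rho_j|$, and the second has norm 0 or 2. By (4.2) these norms differ by more than $3\varepsilon$, which is again impossible.

Now let $h_i\ne0$. It differs from $h_j$ and $h_k$, so $y_i,y_{ij},y_{ik}$ are unit vectors. If two of them were parallel, the triangle inequality would give $\|e_i\|\ge\min\{\rho_i,2-\rho_i\}>\varepsilon$. Hence no collinear triple contains $h_i$. In particular $h_j$ and $h_k$ are nonzero, and the same argument applies to them. □

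**Example 4.1.** Give a triangle edge weights 65 and vertex weights $104,112,120$. This is 65 times a frame, so by Lemma 4.1 it has the uniqueness property for $d=1$. For $d=2$, take
$$a_1=(-220,-165),\qquad a_2=(-80,315),\qquad a_3=(396,-165).$$
Then $x=\theta a$ is optimal for every $\theta\in[0,1]$, with value $116480$.

We next join disjoint frames by small changes of the weights. The symbol $O$ stands for the origin and is not a vertex. A *tie* is one of the three statements below. Each tie has its own parameter $c$ and changes the weights as shown. Absent edges start with weight zero, and the changes from different ties are added.

| Type | Statement | Increased by $c$ | Decreased by $c$ |
|---|---|---|---|
| (a) | $P$ is between $Q$ and $R$ | $w_{PQ},\ w_{PR}$ | $w_{QR}$ |
| (b) | $P$ is between $O$ and $Q$ | $w_{PQ},\ w_Q$ | $w_P$ |
| (c) | $O$ is between $P$ and $Q$ | $w_{PQ},\ w_P,\ w_Q$ | none |

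In every case $P$ and $Q$ belong to different frames. In type (a), $QR$ is a side of a frame.

Choose $\varepsilon$ satisfying (4.2) for all shapes in use. The parameter vector $c=(c_1,\dots,c_\kappa)$ is *admissible* if all $c_k>0$ and $2\sum_kc_k\le\varepsilon$. All weights of the resulting network are then positive. We call $c$ *regular* if, in addition, $\Delta(c)\ne0$ in Lemma 2.2.

A *drawing* assigns a point $p_P\in\mathbb C$ to each vertex so that every frame is a copy $\gamma T$ of its shape and every tie is a true statement about three distinct points.

**Lemma 4.2.**

(i) *If $c$ is admissible and $p$ is a drawing, then $\theta p$ solves (1.2) with $a=p$ for every $\theta\in[0,1]$.*

(ii) *Let $c$ be regular, let $(h,y,\lambda)$ be a certificate, and put $h_O=0$. Then $h$ maps the three points of each tie to collinear points. Every frame is either open or mapped to $0$. If a tie of type (a) puts $P$ on a side of an open frame, then the frame of $P$ is open.*

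(iii) *Suppose also that the certificate comes from two solutions of (1.2), as in Lemma 2.1. If a tie of type (c) has $0,h_P,h_Q$ distinct, then $a_P-a_Q$ is a nonzero multiple of $h_P$.*

**Proof.** (i) Put $y_P=p_P/|p_P|$ and $y_{PQ}=(p_Q-p_P)/|p_Q-p_P|$. The frames alone satisfy (4.1). The ties contribute nothing to it, because:

- in type (a), $y_{PQ}=-y_{PR}$, $y_{QP}=y_{QR}$ and $y_{RP}=y_{RQ}$;
- in type (b), $y_P=y_{PQ}=y_Q$;
- in type (c), $y_P=-y_{PQ}=-y_Q$.

The remaining conditions of (2.1) hold at $\theta p$.

(ii) For each tie, (2.3) says that a signed sum of the three mutual distances of its points is zero. So the points are collinear.

At any vertex, the ties contribute a vector of norm at most $2\sum_kc_k\le\varepsilon$ to (4.1). Hence Lemma 4.1 applies to each frame. Finally, the line through a side of an open frame misses $0$. A point $h_P$ on that line is nonzero, so the frame of $P$ is open.

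(iii) By (2.3) and (2.2),
$$\lambda_P+\lambda_Q+\lambda_{PQ}=0,\qquad \lambda_Py_P+\lambda_Q(-y_Q)+\lambda_{PQ}y_{QP}=0.$$
The three coefficients are nonzero, and $y_P,-y_Q,y_{QP}$ are parallel unit vectors. If one of these vectors differed from the other two, its coefficient would vanish. So all three are equal. For either solution $x$, each term of
$$a_P-a_Q=(a_P-x_P)+(x_P-x_Q)+(x_Q-a_Q)$$
is therefore a nonnegative multiple of $y_P$. Since $h_P\ne h_Q$, the middle term is nonzero for at least one of the two solutions. □

The next lemma will let us pass openness from one frame to another without restricting their intended positions.

**Lemma 4.3.** *Let $T$ be a shape with $|T_1|<|T_2|$, and let $S$ be the open segment from $1$ to $T_2/T_1$. For every $M>0$ there is an integer $J$ such that every $\gamma\in\mathbb C$ with $e^{-M}\le|\gamma|\le e^M$ is a product of exactly $J$ elements of $S$.*

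**Proof.** The incircle touches the first side at a point of modulus less than $|T_1|$. Thus $S$ contains points of modulus below 1 and above 1. Choose distinct $s,s'\in S$ with $|ss'|=1$.

The line containing $S$ misses $0$, so $1/s$ and $1/s'$ are linearly independent over $\mathbb R$. By the inverse function theorem, $\log S+\log S$ contains an open disc of some radius $r>0$ centered on the imaginary axis. The sum of $j$ copies of this disc is a disc of radius $jr$, also centered on that axis. If $jr>M+\pi$, its image under the exponential contains the required annulus. Take $J=2j$. □

## 5. A lower bound and examples for multifacility location

An *arithmetic system* is a finite set of equations of the forms
$$\zeta=2,\qquad \xi+\chi=\zeta,\qquad \xi\chi=\zeta.$$
Variables may be repeated within an equation. Any positive even constant can be produced by additions.

A *weak solution* takes values in the projective line $\mathbb R\cup\{\infty\}$ and satisfies every equation whose left side is defined. The undefined expressions are $\infty+\infty$, $0\cdot\infty$ and $\infty\cdot0$. All other sums and products involving $\infty$ equal $\infty$.

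**Lemma 5.1.** *Fix an even integer $K\ge2$. Every arithmetic system $\Phi$ can be extended to a system $\Phi'$ with $O(|\Phi|)$ equations such that:*

(i) *every solution of $\Phi$ in $[2,K]$ extends to a solution of $\Phi'$ in $[2,4K^2]$;*

(ii) *every weak solution of $\Phi'$ restricts to a solution of $\Phi$ in $[2,K]$.*

**Proof.** Produce the constants $2K$ and $4K^2$ by additions. For each variable $\xi$ of $\Phi$, add new variables $\xi',g,t$ and the equations
$$\xi\xi'=2K,\qquad \xi+\xi=g,\qquad t\cdot t=g.$$
For each $s\in\{\xi,\xi'\}$, add new variables $u,v,\sigma$ and the equations
$$uv=4K^2,\qquad u+v=\sigma,\qquad \sigma s=4K^2.$$

If $\xi\in[2,K]$, then $\xi'\in[2,K]$ and $\sigma\in[4K,2K^2]$. So positive $u,v$ exist, and both lie in $[2,2K^2]$. Taking $t=\sqrt{2\xi}$ proves (i).

In a weak solution, either $u,v$ are finite and $|\sigma|\ge4K$, or $\{u,v\}=\{0,\infty\}$ and $\sigma=\infty$. In both cases the equation $\sigma s=4K^2$ forces $s$ to be finite with $|s|\le K$. Then $\xi\xi'=2K$ gives $|\xi|\ge2$, and $t\cdot t=2\xi$ gives $\xi>0$. This proves (ii). □

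**Theorem 5.1.** *Fix $d\ge2$ and an even integer $K\ge2$. From an arithmetic system $\Phi$ one can construct, in polynomial time, a network of $O(|\Phi|)$ frames and ties with the following properties.*

(i) *If $\Phi$ has a solution in $[2,K]$ and $c$ is admissible, then (1.2) has several solutions for some planar placement.*

(ii) *If $\Phi$ has no solution in $[2,K]$ and $c$ is regular, then the network has the uniqueness property. In particular, (1.2) has a unique solution for every placement.*

(iii) *Let $d=2$ and let $c$ be regular. If (1.2) has several solutions for a placement $a$, then $\Phi$ has a solution in $[2,K]$ whose entries lie in the field $\mathbb Q(a)$ generated by the coordinates of $a$.*

**Proof.** We describe a configuration of points and lines, turn it into a network, and then analyze all certificates.

*Step 1: the configuration.* Fix a shape $(E_1,E_2,E_3)$, for instance that of Example 4.1. Use projective coordinates $(z_1:z_2:z_3)$ in which $E_1,E_2,E_3$ are the coordinate points and $O=(1:1:1)$. Nonnegative coordinate vectors represent points of the closed triangle. A positive combination of two nonproportional such vectors represents a point strictly between the corresponding points.

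Introduce the following points, where $\xi$ runs over the variables of $\Phi'$. Their intended positions refer to a solution of $\Phi'$ in $[2,4K^2]$.

| Point | Intended position | Ties |
|---|---|---|
| $U_1,U_2,U_3$ | $(0:1:1),\ (1:0:1),\ (1:1:0)$ | $U_i$ between the two vertices other than $E_i$; $O$ between $E_i$ and $U_i$ |
| $X_\xi$ | $(\xi:0:1)$ | $X_\xi$ between $E_1$ and $E_3$ |
| $W_\xi$ | $(\xi:1:0)$ | $W_\xi$ between $E_1$ and $E_2$ |
| $V_\xi$ | $(\xi:1:1)$ | $V_\xi$ between $O$ and $E_1$ |
| $D_\xi$ | $(\xi:\xi:1)$ | $O$ between $D_\xi$ and $E_3$ |
| $Z_\xi$ | $(0:\xi:\xi-1)$ | $Z_\xi$ between $E_2$ and $E_3$; $O$ between $X_\xi$ and $Z_\xi$ |

Introduce also the following lines.

| Line | Intended equation | Points required on it |
|---|---|---|
| $L^1_\xi$ | $z_2=\xi z_3$ | $E_1,\ D_\xi$ |
| $L^2_\xi$ | $z_1=\xi z_3$ | $E_2,\ X_\xi,\ V_\xi,\ D_\xi$ |
| $L^3_\xi$ | $z_1=\xi z_2$ | $E_3,\ V_\xi,\ W_\xi$ |
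| One for each equation $\xi+\chi=\zeta$ | $z_1=\xi z_2+\chi z_3$ | $W_\xi,\ X_\chi,\ V_\zeta$ |
| One for each equation $\zeta=2$ | $z_1=z_2+z_3$ | $U_3,\ U_2,\ V_\zeta$ |

For each equation $\xi\chi=\zeta$, introduce one more point, with intended position $(\zeta:\chi:1)$. Require it to lie on $L^3_\xi$, $L^1_\chi$ and $L^2_\zeta$.

All ties and incidences hold in the intended positions. None of the introduced points is $O$, and none of the introduced lines passes through $O$. Each position is given by one of finitely many formulas in at most two numbers from $[2,4K^2]$. By compactness, the Euclidean distances of all these points and lines from $O$, including those of the $E_i$, lie in an interval $[\delta,R]\subset(0,\infty)$ depending only on $K$.

*Step 2: the network.* Choose angles $0<\theta_2<\theta_1<\pi/8$ with rational sines and cosines and with $\cot\theta_1>R/\delta$. Together with $\theta_3=\pi/2-\theta_1-\theta_2$, they define a shape $T$ with $|T_1|<|T_2|$.

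The vertices $E_1,E_2,E_3$ form the base frame. Every other introduced point becomes the first vertex of its own frame of shape $T$. Every introduced line also receives its own frame of shape $T$. We call all these the *main frames*. Impose the ties in the first table of Step 1. For each point required on a line, add a tie of type (a) putting it on the first side of that line's frame.

Order the main frames cyclically. Between consecutive main frames $F$ and $F'$, insert $J$ new frames $F_1,\dots,F_J$ of shape $T$, where $J$ is specified below. Along the sequence $F,F_1,\dots,F_J,F'$, tie the first vertex of each frame to the first side of its predecessor by type (a). All frames now lie on one directed cycle of such ties.

*Step 3: proof of (i).* Extend a solution of $\Phi$ by Lemma 5.1. Draw the frame of each point with its first vertex in the intended position, and the frame of each line with its first side on the intended line.

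If the line has distance $r\ge\delta$ from $O$, this side extends by $r\cot\theta_1>R$ and $r\cot\theta_2>R$ from the foot of the perpendicular. So all points required on the line lie strictly inside the side.

For consecutive main frames $F,F'$, let $p$ be the midpoint of the first side of $F$, and let $p'$ be the first vertex of $F'$. The ratio $p'/p$ lies in an annulus depending only on $K$. Take $J$ from Lemma 4.3 for this annulus, and write $p'/p=s_1\cdots s_J$ with $s_j\in S$. Draw $F_j$ as
$$(p\,s_1\cdots s_{j-1}/T_1)\,T.$$
This satisfies the remaining ties, and (i) follows from Lemma 4.2(i).

The shape $T$ and the numbers $J$ and $\varepsilon$ depend only on $K$. Hence the construction has the stated size and running time.

*Step 4: proof of (ii).* Let $c$ be regular and let $(h,y,\lambda)$ be a certificate. Since $h\ne0$, some frame is open. Following the directed cycle, Lemma 4.2(ii) shows that every frame is open.

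Identify each vertex with its image under $h$. The first side of each line frame spans a line containing all the required points. No three of $O,E_1,E_2,E_3$ are collinear. These four points are coplanar, because the lines $OE_1$ and $E_2E_3$ meet at $U_1$. Use them as a projective basis, as in Step 1. The ties force the $U_i$ to have their intended coordinates.

Since $X_\xi$ lies on $E_1E_3$, it has coordinates $(\xi_1:0:\xi_0)$. Assign to $\xi$ the value $\xi_1/\xi_0\in\mathbb R\cup\{\infty\}$. The incidences determine successively
$$L^2_\xi:\ \xi_0z_1=\xi_1z_3,\qquad V_\xi=(\xi_1:\xi_0:\xi_0),\qquad D_\xi=(\xi_1:\xi_1:\xi_0),$$
$$L^1_\xi:\ \xi_0z_2=\xi_1z_3,\qquad L^3_\xi:\ \xi_0z_1=\xi_1z_2,\qquad W_\xi=(\xi_1:\xi_0:0).$$
Each step joins distinct points or intersects distinct lines, even when $\xi$ is $0$ or $\infty$.

For an addition, the three points $W_\xi,X_\chi,V_\zeta$ are collinear. For a multiplication, the three lines $L^3_\xi,L^1_\chi,L^2_\zeta$ have a common point. The corresponding determinants vanish, which gives, respectively,
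$$\xi_0\chi_0\zeta_1=(\xi_1\chi_0+\xi_0\chi_1)\zeta_0,\qquad \xi_0\chi_0\zeta_1=\xi_1\chi_1\zeta_0.$$
Collinearity of $U_3,U_2,V_\zeta$ gives $\zeta_1=2\zeta_0$. Thus the assigned values form a weak solution of $\Phi'$. By Lemma 5.1, they restrict to a solution of $\Phi$ in $[2,K]$. Lemma 2.1 now proves (ii).

*Step 5: proof of (iii).* Apply Step 4 to the certificate obtained from two solutions for $a$. Let $\xi$ be a variable of $\Phi$. Its value lies in $[2,K]$, so $X_\xi$ is not on $E_2E_3$ and differs from $Z_\xi$. By Lemma 4.2(iii), the vectors
$$a_{E_3}-a_{U_3},\qquad a_{E_2}-a_{U_2},\qquad a_{E_1}-a_{U_1},\qquad a_{X_\xi}-a_{Z_\xi}$$
are nonzero and parallel to the lines $OE_3$, $OE_2$, $OE_1$ and $OX_\xi$.

These lines meet $E_1E_3$ at the points with $z_1/z_3=0,1,\infty,\xi$. Hence $\xi$ is a cross-ratio of the four directions. It is a quotient of products of $2\times2$ determinants of the four vectors, and so belongs to $\mathbb Q(a)$. □

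**Theorem 5.2.** *Fix $d\ge2$. Given a network with positive integer weights, deciding whether (1.2) has a unique solution for every placement belongs to $\forall\mathbb R$. It is $\forall\mathbb R$-hard under randomized polynomial-time reductions with one-sided, exponentially small error.*

**Proof.** Failure means that there are $a$, $y$ and two distinct points satisfying (2.1). With extra variables for the norms, this is a polynomial system. This proves membership.

Take an instance of Lemma 1.1 of length $N$, and replace each variable $\xi_j$ by $s_j=4\xi_j$. The equations become $2+2=s_i$, $s_i+s_j=s_k$ and $s_is_j=16$. Add a new variable $\bar s_j$ with $s_j\bar s_j=16$ for each $j$. When both variables are at least 2, this confines $s_j$ to $[2,8]$. The resulting arithmetic system is therefore solvable in $[2,16]$ exactly when the original instance is solvable.

Apply Theorem 5.1 with $K=16$. Let $D$ be a power of two that bounds $\deg\Delta$ as in Lemma 2.2, and put $B=2^ND$. Choose the $\kappa$ parameters independently and uniformly from
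$$\{j\varepsilon/(2\kappa B):\ j=1,\dots,B\}.$$
They have polynomial length and are always admissible. By the Schwartz–Zippel bound, $\Delta(c)=0$ with probability at most $D/B=2^{-N}$. Finally, multiply all weights by a common denominator.

A solvable instance always yields a network with several solutions for some placement. An unsolvable instance yields a network with the uniqueness property, except with probability at most $2^{-N}$. □

Our last result involves neither randomization nor any complexity assumption.

**Theorem 5.3.** *For every real algebraic number $\alpha$, there is a network with positive integer weights such that, for $d=2$:*

(i) *problem (1.2) has several solutions for some placement;*

(ii) *every such placement $a$ satisfies $\alpha\in\mathbb Q(a)$.*

**Proof.** Choose integers $k>0$ and $k'$ so that $\beta=k\alpha+k'$ lies in $[4,6]$ and no other conjugate of $\beta$ lies there. This is possible for all large $k$.

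Write a nonzero multiple of the minimal polynomial of $\beta$ as $g_1-g_2$, where $g_1,g_2$ have positive even integer coefficients. Horner's scheme expresses $g_1(\xi)=g_2(\xi)$ as an arithmetic system. Add the equations $2+\chi=\xi$ and $\xi+\chi'=8$.

At $\xi=\beta$ all variables are at least 2, so the system has a solution in $[2,K]$ for some even $K$. Every solution in $[2,K]$ has $4\le\xi\le6$, and hence $\xi=\beta$. Apply Theorem 5.1, choose a rational regular $c$, and clear denominators. □

**Remark.** For $\alpha=\sqrt[3]{2}$, the optimal location is unique whenever the existing facilities have rational coordinates, or even coordinates constructible by ruler and compass. Yet some real placement has a whole segment of optimal solutions. If $\alpha$ is a real root of $t^5-t-1$, then no placement with several solutions can be written in radicals.

## 6. Conclusions

We have shown that, for each fixed $d\ge2$, recognizing the matrices for which a sum of Euclidean norms always has a unique minimizer is $\forall\mathbb R$-complete. Hence the uniqueness conditions of [8] cannot be replaced by an exact condition on $A$ with short, efficiently checkable proofs, unless $\mathrm{NP}=\exists\mathbb R$. For planar multifacility location we obtained the same lower bound under randomized reductions, and showed that every placement exhibiting nonuniqueness can be forced to involve a prescribed algebraic number.

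We do not know whether the reduction for networks can be made deterministic. Both reductions use large coefficients written in binary, and the case of unit-weight networks also remains open.
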